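\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title[Observability under incomplete information]{Observability inequalities for backward stochastic evolution equations under intermittent or delayed information on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much a controller must know about the noise in order to steer a parabolic equation with scalar multiplicative noise to zero. In the dual problem, only a conditional expectation of the solution of a backward stochastic evolution equation is observed. We assume a spectral inequality of exponent $\gamma\in(0,1)$, an off-diagonal estimate of the matching order, and a bounded noise coefficient that stays away from zero. If the noise is revealed only at times $t_k\uparrow T$ with $\sup_k(T-t_{k+1})/(T-t_k)<1$, then null controllability with controls that are $L^p$ in time, $1<p\le\infty$, holds if and only if
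\[
\sum_k(1+p'/2)^{-k}(T-t_k)^{-\gamma/(1-\gamma)}<\infty .
\]
If the noise is revealed with a positive delay, then the critical delay is $(T-t)^{1/(1-\gamma)}\log\frac1{T-t}$, up to a constant factor. The results apply to a degenerate equation, a fourth order equation and the heat equation, controlled from a non-dense set of positive measure. For the heat equation with $p=\infty$, the times $T(1-q^k)$ suffice exactly when $q>2/3$.
\end{abstract}

\maketitle

\section{Introduction}

Observability inequalities are the dual form of null controllability, and for parabolic equations they can often be derived from a spectral inequality for sums of eigenfunctions. This approach goes back to \cite{LR}. In \cite{AEWZ}, the authors extended it to observation sets that are only measurable. In \cite{BP}, a spectral inequality was proved for a degenerate operator and applied to impulse control, and the optimal exponent was later obtained in \cite{BPS}. Estimates of this kind also produce feedback laws. In \cite{PWX} and \cite{LLW}, the heat equation was stabilized by impulses and by piecewise constant controls, respectively. In \cite{Xiang}, it was stabilized in finite time by feedback on the low frequencies.

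For stochastic parabolic equations, null controllability was proved in \cite{TZ} with one control in the drift and another in the diffusion. In \cite{Lu}, the second control was removed for noise coefficients independent of the space variable, and measurable control regions were treated in \cite{YZ}. In \cite{LWYZ}, Liu, Wu, Yang and Zhong studied the abstract equation
\[
dy=Ay\,dt+\chi_EBu\,dt+F(t)y\,dW(t).
\]
They showed that a spectral inequality with constant $Ne^{N\lambda^\gamma}$, $\gamma<1$, gives null controls that are bounded in time in the mean square sense, and they applied this to degenerate, fourth order and heat equations. In \cite{HLP}, null controls in feedback form were constructed for noise that is diagonal in the eigenbasis. Space dependent analytic noise coefficients on the torus were treated in \cite{LuWang,LiuWu}, while a counterexample with a smooth coefficient was given in \cite{HL}.

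In all these stochastic results, the control at time $t$ may use the whole history of $W$ up to $t$. For scalar noise this is a strong resource: a deterministic null control, multiplied by the stochastic exponential of $\int F\,dW$, is a stochastic null control. A controller that reads the noise only at certain times, or with a delay, cannot form this product. Stabilization of finite dimensional It\^o equations under such restrictions has been studied, for instance, in \cite{Mao,ZX}. To our knowledge, it has not been asked how much information is needed for the null controllability of a stochastic parabolic equation.

This paper answers the question in the framework of \cite{LWYZ}. Only the information available to the control is restricted. Its time profile is free, so the restriction is void when $F=0$. Let $E=(0,T)$, let the controls be $L^p$ in time with $1<p\le\infty$, and put $\beta=\gamma/(1-\gamma)$ and $\theta=1+p'/2$. Our positive results need only the spectral inequality. Our negative results need $|F|$ to be bounded away from zero, together with an off-diagonal estimate, which holds in the examples when the control region is not dense. Under these assumptions we prove the following.
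\begin{itemize}
\item Suppose that the noise is revealed at times $t_k\uparrow T$, and that the ratios $(T-t_{k+1})/(T-t_k)$ stay away from $1$. Then the equation is null controllable if and only if $\sum_k\theta^{-k}(T-t_k)^{-\beta}<\infty$. When the series converges, a linear feedback of the values $y(t_k)$ suffices. When it diverges, no control with paths in $L^p$ brings a nonzero state to zero, even with positive probability.
\item Suppose that the noise is revealed with a positive delay. The equation is null controllable if, near $T$, the delay is at most a small multiple of $(T-t)^{1+\beta}\log\frac1{T-t}$. It is not null controllable if the delay is at least a large multiple of this function. In particular, every constant delay destroys null controllability.
\end{itemize}
These conditions do not involve the intensity of the noise. For $t_k=T(1-q^k)$ and the three examples, they read as follows.
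\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
equation & $p=\infty$ & $p=2$ & order of the critical delay\\ \hline
heat, degenerate & $q>2/3$ & $q>1/2$ & $(T-t)^{2}\log\frac1{T-t}$\\
fourth order & $q>8/27$ & $q>1/8$ & $(T-t)^{4/3}\log\frac1{T-t}$
\end{tabular}
\end{center}
We also show that the spectral inequality cannot be replaced by ordinary observability: for the heat equation with finitely many actuators supported in a non-dense set, no ratio $q$ works.

Several known ideas enter the proofs. The control between two readings is a version of the frequency iteration of \cite{LR}, with short pulses in the spirit of \cite{PWX,BP}. The new point is to choose the pulse lengths so that the state is exposed to the noise as little as possible. For delays we use predictor feedback, as in \cite{ZX}, and a comparison of Halanay type. The lower bounds use test functions supported away from the control region, a classical device that was combined with Brownian increments in \cite{HL}. The almost sure statement uses a barrier argument of Krylov--Safonov type; see \cite{AZ} for related estimates for controlled martingales.

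The paper is organized as follows. Section 2 states and proves the abstract results. Section 3 applies them to a stochastic degenerate equation, a stochastic fourth order parabolic equation and a stochastic heat equation.

\section{An abstract equation}

We first fix the notation. Let $W$ be a one dimensional Brownian motion on a complete probability space $(\Omega,\cF,\bP)$, with augmented natural filtration $\{\cF_t\}_{t\ge0}$. Let $H\ne\{0\}$ and $U$ be real separable Hilbert spaces. Their norms and inner products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For a random variable $X$ and a process $u$, put
\[
\|X\|_2=(\E\|X\|^2)^{1/2},\qquad \|u\|_{p,2}=\big\|\,\|u(\cdot)\|_2\big\|_{L^p(0,T)} .
\]
Throughout, $T>0$, $p\in(1,\infty]$ and $\gamma\in(0,1)$ are fixed, and
\[
\frac1p+\frac1{p'}=1,\qquad \theta=1+\frac{p'}2,\qquad \beta=\frac{\gamma}{1-\gamma}.
\]

Let $-A$ be self-adjoint on $H$, with an orthonormal basis of eigenvectors $e_j$ and eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$. We write $S(t)=e^{tA}$. Let $\cE_\lambda$ be the orthogonal projection onto $\operatorname{span}\{e_j:\lambda_j\le\lambda\}$, and let $\cE_\lambda^\perp=I-\cE_\lambda$. Let $B\in\cL(U,H)$, let $E\subset(0,T)$ be measurable, and let $F$ be a real progressively measurable process with $F^2\le\tau$ for a constant $\tau>0$. We consider the forward equation
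\begin{equation}\label{forward}
dy=Ay\,dt+\chi_EBu\,dt+F(t)y\,dW(t),\qquad y(0)=y_0\in H,
\end{equation}
and the backward equation
\begin{equation}\label{backward}
dz=-Az\,dt-F(t)Z\,dt+Z\,dW(t),\qquad z(T)=\eta\in L^2_{\cF_T}(\Omega;H).
\end{equation}
For their well-posedness we refer to \cite{LZ}.

Put $M(t)=\exp(\int_0^tF\,dW-\frac12\int_0^tF^2ds)$. The solution of \eqref{forward} satisfies
\begin{equation}\label{formula}
y(t)=\frac{M(t)}{M(a)}S(t-a)y(a)+\int_a^t\frac{M(t)}{M(s)}S(t-s)\chi_E(s)Bu(s)\,ds,\qquad a\le t .
\end{equation}
This formula defines a continuous solution for every progressively measurable $u$ with paths in $L^1(0,T;U)$. Since $\E[M(t)^2/M(s)^2\,|\,\cF_s]\le e^{\tau(t-s)}$, the function $\|y(t)\|_2$ is bounded when $\|u\|_{1,2}<\infty$. By It\^o's formula, for each $b\le T$ the process $x(t)=S(b-t)y(t)$ satisfies
\begin{equation}\label{interaction}
dx=\chi_ES(b-t)Bu\,dt+Fx\,dW,\qquad t\le b .
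\end{equation}

An \emph{information function} is a nondecreasing map $r:[0,T)\to[0,T)$ with $r(t)\le t$. A control is \emph{admissible} if it is progressively measurable for the filtration $\{\cF_{r(t)}\}$. Thus at time $t$ the controller knows the noise up to time $r(t)$. Let $K_p(r)\in[0,\infty]$ be the best constant in the observability inequality
\begin{equation}\label{obs}
\|z(0)\|\le K\,\|\chi_EB^*z^r\|_{p',2}\quad\text{for all }\eta,\qquad\text{where } z^r(t)=\E[z(t)\,|\,\cF_{r(t)}].
\end{equation}
The inequality of \cite{LWYZ} is the case $r(t)=t$, $p=\infty$.

Inequality \eqref{obs} holds if and only if every $y_0$ is steered to $y(T)=0$ a.s.\ by an admissible control with $\|u\|_{p,2}\le K\|y_0\|$. Indeed, for admissible $u$ the usual duality identity becomes
\[
\E\langle y(T),\eta\rangle=\langle y_0,z(0)\rangle+\E\int_0^T\langle u,\chi_EB^*z^r\rangle\,dt .
\]
Taking $y_0=z(0)$ gives one implication. For the other, extend the functional $\chi_EB^*z^r\mapsto-\langle y_0,z(0)\rangle$ to $L^{p'}(0,T;L^2(\Omega;U))$ by the Hahn--Banach theorem, represent it by some $\tilde u$, and take $u(t)=\E[\tilde u(t)\,|\,\cF_{r(t)}]$. Accordingly, we call \eqref{forward} \emph{null controllable under $r$} if $K_p(r)<\infty$.

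We use three conditions. The first is the spectral-like condition of \cite{LWYZ}.

\smallskip
{\bf(H)} There is $N\ge1$ such that $\|\cE_\lambda f\|\le Ne^{N\lambda^\gamma}\|B^*\cE_\lambda f\|$ for all $\lambda>0$ and $f\in H$.

\smallskip
{\bf(D)} There are $c_0,C_0>0$ and a subspace $V\subset H$ such that $S(T)V$ is dense in $H$ and
\[
\|B^*S(h)\phi\|\le C_0e^{-c_0h^{-\beta}}\|\phi\|\qquad\text{for all }\phi\in V,\ 0<h\le T .
\]

{\bf(N)} There is $\tau_0>0$ such that $F^2\ge\tau_0$ a.e.\ on $(0,T)\times\Omega$.
\smallskip

A \emph{sampling sequence} is a sequence $0\le t_0<t_1<\cdots$ converging to $T$. Its information function equals $t_k$ on $[t_k,t_{k+1})$ and $0$ on $[0,t_0)$. We put
\[
d_k=t_{k+1}-t_k,\quad h_k=T-t_k,\quad
\Sigma_d=\sum_{k\ge0}\theta^{-k}d_k^{-\beta},\quad
\Sigma_h=\sum_{k\ge0}\theta^{-k}h_k^{-\beta}.
\]
The sequence is \emph{lacunary} if $\sup_kh_{k+1}/h_k<1$.

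Our main results are the following three theorems.

\begin{theorem}\label{thm:suff}
Suppose that {\bf(H)} holds. Let $\{t_k\}$ be a sampling sequence such that $\Sigma_d<\infty$ and
\begin{equation}\label{density}
|E\cap(t_k,t_k+s)|\ge s/2\qquad\text{for all }k\ge0,\ 0<s\le d_k .
\end{equation}
Then $K_p(r)\le e^{C\Sigma_d}$, where $C=C(T,N,\gamma,p,\tau,\|B\|)$. This bound is achieved by null controls that vanish before $t_0$, have paths in $L^p(0,T;U)$, and are of the form
\begin{equation}\label{feedback}
u(t)=\Lambda(t)y(t_k),\qquad t_k\le t<t_{k+1}.
\end{equation}
Here $\Lambda(t)\in\cL(H,U)$ is deterministic and depends on $F$ only through $\tau$.
\end{theorem}

\begin{theorem}\label{thm:nec}
Suppose that {\bf(D)} and {\bf(N)} hold. There is $c>0$ such that $K_p(r)\ge ce^{c\Sigma_h}$ for every sampling sequence. Moreover, if $\Sigma_h=\infty$ and $y_0\neq0$, then:
\begin{enumerate}
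\item[(i)] no admissible control with $\|u\|_{p,2}<\infty$ gives $y(T)=0$ a.s.;
\item[(ii)] every admissible control with paths in $L^p(0,T;U)$ gives $\bP(y(T)=0)=0$. No moment condition on $u$ is needed here.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:delay}
Let $E=(0,T)$, let $r$ be an information function, and put
\[
\psi(t)=(T-t)^{1+\beta}\log\frac1{T-t}.
\]
\begin{enumerate}
\item[(i)] Suppose that {\bf(H)} holds. There is $\kappa_1=\kappa_1(N,\gamma)>0$ such that $K_p(r)<\infty$ whenever $t-r(t)\le\kappa_1\psi(t)$ for all $t$ close to $T$.
\item[(ii)] Suppose that {\bf(D)} and {\bf(N)} hold. There is $\kappa_2=\kappa_2(c_0,\gamma)>0$ with the following property. If $r(t)<t$ on $(0,T)$ and $t-r(t)\ge\kappa_2\psi(t)$ for all $t$ close to $T$, then no admissible control with $\|u\|_{1,2}<\infty$ steers a nonzero $y_0$ to zero a.s. In particular, $K_p(r)=\infty$.
\end{enumerate}
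\end{theorem}

For a lacunary sequence, $d_k$ and $h_k$ are comparable. The first two theorems therefore give an exact criterion.

\begin{corollary}\label{cor:iff}
Suppose that {\bf(H)}, {\bf(D)} and {\bf(N)} hold, and let $E=(0,T)$. For a lacunary sampling sequence, $K_p(r)<\infty$ if and only if $\Sigma_h<\infty$. For $t_k=T(1-q^k)$ with $0<q<1$, this means that
\[
q>q_p:=\theta^{-1/\beta},
\]
and $\log K_p(r)$ is comparable to $(q-q_p)^{-1}$ as $q\downarrow q_p$.
\end{corollary}

Any time set of positive measure can be used if the sampling times are placed suitably. Since conditional expectation is a contraction, the next statement strengthens the observability inequality of \cite{LWYZ}, with a constant that depends on $E$.

\begin{corollary}\label{cor:E}
Suppose that {\bf(H)} holds, that $|E|>0$, and that $q_p<q<1$. There are times $t_k\uparrow T_*<T$ with $(T_*-t_{k+1})/(T_*-t_k)\to q$ such that $K_p(r)<\infty$ for $r(t)=\sup(\{0\}\cup\{t_k:t_k\le t\})$.
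\end{corollary}

\begin{remark}
For sequences that are not lacunary, we obtain only the sufficient condition $\Sigma_d<\infty$ and the necessary condition $\Sigma_h<\infty$. In Theorem \ref{thm:delay} we determine the order of the critical delay, including the logarithm, but not the critical constant.
\end{remark}

We begin with the construction of the controls. Under {\bf(H)}, the operator $\cE_\lambda BB^*$ is invertible on $\cE_\lambda H$. The operator $R_\lambda=B^*(\cE_\lambda BB^*)^{-1}\cE_\lambda$ satisfies
\begin{equation}\label{R}
\cE_\lambda BR_\lambda=\cE_\lambda,\qquad \|R_\lambda\|\le Ne^{N\lambda^\gamma}.
\end{equation}
The next lemma is deterministic. The integral in \eqref{exposure} measures the exposure of the state to the noise. It is essential that the exponential factor does not depend on $s$.

\begin{lemma}\label{lem:pulses}
Suppose that {\bf(H)} holds. Let $0<d\le T$, and let $J\subset(0,d)$ be measurable with $|J\cap(0,t)|\ge t/2$ for $0<t\le d$. For every $s>0$ there is $\Lambda:(0,d)\to\cL(H,U)$ with
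\[
\|\Lambda\|_{L^p(0,d;\cL(H,U))}\le s^{-1/p'}
\]
such that, for every $w\in H$, the solution of $\bar y'=A\bar y+\chi_JB\Lambda(t)w$, $\bar y(0)=w$, satisfies
\begin{equation}\label{exposure}
\|\bar y(d)\|^2+\int_0^d\|S(d-t)\bar y(t)\|^2dt\le s\,e^{Cd^{-\beta}}\|w\|^2 .
\end{equation}
Here $C=C(T,N,\gamma,p,\|B\|)$.
\end{lemma}

\begin{proof}
Let $L=2N+\log(N(1+\|B\|))$ and $m_j=\exp(2^jL)$ for $j\ge0$. Put $\mu_0=0$ and, for $j\ge1$,
\[
\mu_j=2^{j/\gamma},\qquad \ell_j=s\,m_j^{2p'} .
\]
Then $m_j=m_{j-1}^2$, $\sum_{j\ge1}m_j^{-1}\le1$ and $\ell_1+\dots+\ell_j\le2\ell_j$. By \eqref{R}, both $\|R_{\mu_j}\|$ and $1+\|B\|\|R_{\mu_j}\|$ are at most $m_{j-1}$.

Let $n\ge0$ be the largest integer with $\ell_1+\dots+\ell_n\le d/4$. Put $\sigma_0=0$ and $\sigma_{n+1}=d$. For $1\le j\le n$, let $\sigma_j$ be the first time $t$ at which $|J\cap(0,t)|=\ell_1+\dots+\ell_j$. The assumption on $J$ and the maximality of $n$ give
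\begin{equation}\label{times}
\sigma_n\le d/2,\qquad \sigma_j\le8\ell_j\quad(1\le j\le n+1).
\end{equation}
On $[\sigma_{j-1},\sigma_j)$, $1\le j\le n$, we apply the control
\[
-\ell_j^{-1}\chi_J(t)R_{\mu_j}S(t-\sigma_{j-1})\bar y(\sigma_{j-1}),
\]
and after $\sigma_n$ we apply no control. This control is linear in $w$ and so defines $\Lambda$. On the $j$-th interval, $j\le n$, Duhamel's formula and \eqref{R} give
\[
\cE_{\mu_j}\bar y(t)=\Big(1-\frac{|J\cap(\sigma_{j-1},t)|}{\ell_j}\Big)S(t-\sigma_{j-1})\cE_{\mu_j}\bar y(\sigma_{j-1})
\]
and $\|\bar y(t)\|\le m_{j-1}\|\bar y(\sigma_{j-1})\|$. In particular, $\cE_{\mu_j}\bar y(\sigma_j)=0$. By induction, for $1\le j\le n+1$ and $t\in[\sigma_{j-1},\sigma_j)$,
\[
\cE_{\mu_{j-1}}\bar y(t)=0,\qquad\|\bar y(t)\|\le m_j\|w\|,\qquad\|\Lambda(t)\|\le\chi_J(t)\,m_j/\ell_j .
\]
Hence $\|\Lambda\|_{L^p}\le\sum_{j=1}^nm_j\ell_j^{-1/p'}\le s^{-1/p'}$. We also obtain
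\[
\|S(d-t)\bar y(t)\|\le m_je^{-\mu_{j-1}d/2}\|w\|,\qquad t\in[\sigma_{j-1},\sigma_j].
\]
For $j\le n$ this holds because $t\le d/2$. For $j=n+1$ it holds because the left side equals its value at $\sigma_n\le d/2$.

By \eqref{times}, which includes $1\le8\ell_{n+1}/d$, the left side of \eqref{exposure} is at most
\[
8s(1+d^{-1})\|w\|^2\sum_{j\ge1}m_j^{2p'+2}e^{-\mu_{j-1}d}
\le8s(1+d^{-1})\|w\|^2\sup_{j\ge1}m_j^{2p'+3}e^{-\mu_{j-1}d}.
\]
The term $j=1$ is a constant. For $j\ge2$ we have $m_j^{2p'+3}=\exp(c\mu_{j-1}^\gamma)$ with $c=2L(2p'+3)$, and $c\mu^\gamma-\mu d\le c^{1+\beta}d^{-\beta}$ for all $\mu>0$. Since $d\le T$, the remaining factors are absorbed into $e^{Cd^{-\beta}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
On $[t_k,t_{k+1})$ we use the feedback \eqref{feedback} given by Lemma \ref{lem:pulses}, translated in time, with $d=d_k$, $J=(E-t_k)\cap(0,d_k)$ and a number $s=s_k$ to be chosen. By \eqref{interaction}, the process $x(t)=S(t_{k+1}-t)y(t)$ satisfies
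\[
x(t)=\bar x(t)+\int_{t_k}^tFx\,dW,\qquad \bar x(t)=S(t_{k+1}-t)\bar y(t-t_k),
\]
where $\bar y$ starts from $w=y(t_k)$. Since $\bar x(t)$ is $\cF_{t_k}$-measurable,
\[
\|x(t)\|_2^2\le\|\bar x(t)\|_2^2+\tau\int_{t_k}^t\|x(s)\|_2^2\,ds .
\]
Gronwall's inequality and \eqref{exposure} give a constant $C_1$ such that
\begin{equation}\label{step}
\|y(t_{k+1})\|_2\le s_k^{1/2}e^{C_1d_k^{-\beta}}\|y(t_k)\|_2 .
\end{equation}

Now put
\[
b_k=C_1d_k^{-\beta}+(\theta-1)k\log2,\qquad
\rho_k=\exp\Big[-\theta^k\Big(1+\sum_{j\ge k}\theta^{-j-1}b_j\Big)\Big],
\]
and choose $s_k=(2^k\rho_k)^{p'}$. The series converges because $\Sigma_d<\infty$. We have $\rho_k\to0$ and $\rho_{k+1}=e^{b_k}\rho_k^\theta$. As $p'/2=\theta-1$, the factor in \eqref{step} equals $\rho_{k+1}/\rho_k$. Therefore
\[
\|y(t_k)\|_2\le\frac{\rho_k}{\rho_0}\,e^{\tau T/2}\|y_0\| .
\]
Both $\|u\|_{p,2}$ and $\E\|u\|_{L^p(0,T;U)}$ are at most
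\[
\sum_{k\ge0}s_k^{-1/p'}\|y(t_k)\|_2\le2\rho_0^{-1}e^{\tau T/2}\|y_0\|\le e^{C\Sigma_d}\|y_0\|,
\]
where we used $\Sigma_d\ge T^{-\beta}$. Hence $y$ is continuous on $[0,T]$. Since $\|y(t_k)\|_2\to0$, we get $y(T)=0$ a.s.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:E}]
Let $T_*\in(0,T)$ be a density point of $E$. For large $k$, let $t_k$ minimize $|E\cap(0,t)|-t/2$ over $[T_*-q^k,T_*]$. Then $|E\cap(t_k,t_k+s)|\ge s/2$ for $0<s\le T_*-t_k$. Comparison with the left endpoint gives
\[
\tfrac12\big(t_k-(T_*-q^k)\big)\le|(T_*-q^k,T_*)\setminus E|=o(q^k).
\]
Thus $T_*-t_k\sim q^k$ and $d_k\sim(1-q)q^k$. Since $\theta q^\beta>1$, after discarding finitely many terms we may apply Theorem \ref{thm:suff} on $(0,T_*)$. We extend the control by zero.
\end{proof}

We turn to the lower bounds. For an admissible control $u$ and a unit vector $\phi\in H$, put
\begin{equation}\label{xi}
\xi(t)=\langle y(t),S(T-t)\phi\rangle,\qquad v(t)=\chi_E(t)\langle u(t),B^*S(T-t)\phi\rangle .
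\end{equation}
By \eqref{interaction}, $d\xi=v\,dt+F\xi\,dW$. If $\|u\|_{1,2}<\infty$ and $y(T)=0$ a.s., then $\xi(t)=-\E[\int_t^Tv\,ds\,|\,\cF_t]$, so that
\begin{equation}\label{tail}
\|\xi(t)\|_2\le\int_t^T\|v(s)\|_2\,ds .
\end{equation}
For a sampling sequence, the process
\[
X_k(t)=\xi(t_k)+\int_{t_k}^tv\,ds,\qquad t_k\le t\le t_{k+1},
\]
is $\cF_{t_k}$-measurable. If $\|u\|_{1,2}<\infty$, It\^o's isometry gives $\|\xi(t)\|_2^2=\|X_k(t)\|_2^2+\E\int_{t_k}^tF^2\xi^2ds$. Under {\bf(N)}, it follows that
\begin{equation}\label{variance}
\|X_k(t_{k+1})\|_2^2+\int_{t_k}^{t_{k+1}}\|X_k(t)\|_2^2\,dt\le(1+\tau_0^{-1})\|\xi(t_{k+1})\|_2^2 .
\end{equation}
The following elementary lemma iterates inequalities of this form.

\begin{lemma}\label{lem:iterate}
Let $\nu>0$, $\vartheta=1+1/(2\nu)$ and $a_0,\dots,a_n\ge0$. Suppose that for each $k<n$ there are positive numbers $\e_k\ge a_k$ and $L_k$, and a continuous function $g_k\ge0$ on $[t_k,t_{k+1}]$, such that
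\[
g_k(t)\ge a_k-\e_k(t-t_k)^\nu,\qquad g_k(t_{k+1})^2+\int_{t_k}^{t_{k+1}}g_k^2\,dt\le L_k^2a_{k+1}^2 .
\]
Then
\[
a_0\le a_n^{\vartheta^{-n}}\prod_{k<n}\big(2^\vartheta L_k\e_k^{\vartheta-1}\big)^{\vartheta^{-k-1}} .
\]
\end{lemma}

\begin{proof}
Let $s=(a_k/(2\e_k))^{1/\nu}\le1$. Then $g_k(t)\ge a_k/2$ as long as $t-t_k\le s$. Using the integral if $s\le d_k$, and the endpoint value otherwise, we get $sa_k^2/4\le L_k^2a_{k+1}^2$. This says that $a_k^\vartheta\le2^\vartheta L_k\e_k^{\vartheta-1}a_{k+1}$, and the claim follows by induction.
\end{proof}

Next we prove a pathwise counterpart of \eqref{variance}.

\begin{lemma}\label{lem:small}
Suppose that {\bf(N)} holds, and let $\alpha_0=\tau_0/(18\tau)$. Let $X$ be a continuous $\cF_a$-measurable process on $[a,b]\subset[0,T]$, and let $\xi$ be a continuous adapted process with $\xi(t)=X(t)+\int_a^tF\xi\,dW$. Put $Y=X(b)^2+\int_a^bX^2dt$. Then
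\[
\bP\big(\xi(b)^2<\e Y\big)\le C(T,\tau)\,\e^{\alpha_0}\qquad\text{for all }\e>0 .
\]
\end{lemma}

\begin{proof}
It suffices to work on the event $\{Y>0\}\in\cF_a$. Dividing $X$ and $\xi$ by $\sqrt Y$, we may assume that $Y=1$. Write $\xi=\varphi+\zeta$, where
\[
\varphi(t)=X(t)-X(b),\qquad \zeta(t)=X(b)+\int_a^tF\xi\,dW .
\]
Since $X$ is $\cF_a$-measurable, the following processes are adapted:
\[
Q=\e+\int_t^b\varphi^2ds,\qquad P=Q+\frac{\zeta^2}{9\tau},\qquad w=1-\frac QP\in[0,1),\qquad \Psi=\frac{Q^{1-\alpha_0}}P .
\]
By It\^o's formula, the drift of $\Psi$ is
\begin{equation}\label{drift}
\Psi\Big[\frac{\varphi^2}Q(\alpha_0-w)+\frac{F^2\xi^2}{9\tau P}(4w-1)\Big].
\end{equation}
We have $\tau_0(\varphi^2/2-\zeta^2)\le F^2\xi^2\le2\tau(\varphi^2+\zeta^2)$. Hence the second term in the bracket is at most
\[
\frac{\varphi^2}Q(1-w)\Big(\frac89w-\alpha_0\Big)+w(8\tau w+\tau_0)\le\frac{\varphi^2}Q(w-\alpha_0)+9\tau,
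\]
where we used $\alpha_0\le1/18$. So \eqref{drift} is at most $9\tau\Psi$. The process $e^{-9\tau t}\Psi$ is thus a nonnegative local supermartingale, and $\E\Psi(b)\le e^{9\tau T}\E\Psi(a)$.

At the left endpoint, $1=Y\le(1+2T)\zeta(a)^2+2\int_a^b\varphi^2dt\le CP(a)$. Hence $\Psi(a)\le P(a)^{-\alpha_0}\le C$. At the right endpoint, $Q(b)=\e$ and $\zeta(b)=\xi(b)$. Hence $\Psi(b)\ge\e^{-\alpha_0}/(1+(9\tau)^{-1})$ when $\xi(b)^2<\e$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
If $t_0>0$, we add the point $0$ to the sequence. This does not change $r$, and the new series is at least $\Sigma_h/\theta$. So we may assume that $t_0=0$. Let $\phi\in V$ be a unit vector, and define $\xi$ and $v$ by \eqref{xi}.

\emph{Step 1: the mean square estimate.} Suppose that $\|u\|_{p,2}<\infty$ and $y(T)=0$ a.s. Take any $Q>C_0(1+T)\|u\|_{p,2}$, and put
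\[
a_k=\|\xi(t_k)\|_2,\qquad \e_k=Qe^{-c_0h_k^{-\beta}} .
\]
By {\bf(D)} and H\"older's inequality,
\[
\int_{t_k}^t\|v\|_2\,ds\le\frac{\e_k}{1+T}(t-t_k)^{1/p'},\qquad t_k\le t\le T .
\]
By \eqref{tail}, this gives $a_k\le\e_k\le Q$. In view of \eqref{variance}, Lemma \ref{lem:iterate} applies with $\nu=1/p'$, $\vartheta=\theta$, $g_k=\|X_k\|_2$ and $L_k^2=1+\tau_0^{-1}$. The exponents of $Q$ add up to one, so
\begin{equation}\label{product}
|\xi(0)|\le Q\prod_{k<n}(2^\theta L_k)^{\theta^{-k-1}}\exp\Big(-c_0\frac{\theta-1}{\theta}\sum_{k<n}\theta^{-k}h_k^{-\beta}\Big).
\end{equation}
Letting $n\to\infty$, we obtain
\[
|\langle y_0,S(T)\phi\rangle|\le C\|u\|_{p,2}\,e^{-c\Sigma_h},
\]
with $C,c>0$ independent of the sequence. Fixing $\phi$ and taking $y_0=S(T)\phi\ne0$ gives the lower bound for $K_p(r)$. If $\Sigma_h=\infty$, then $y_0$ is orthogonal to $S(T)V$, so $y_0=0$. This proves (i).

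\emph{Step 2: the pathwise estimate.} Let $\Sigma_h=\infty$ and $y_0\ne0$, and let $u$ have paths in $L^p(0,T;U)$. Choose $\phi$ so that $\xi(0)\ne0$. Put $Y_k=X_k(t_{k+1})^2+\int_{t_k}^{t_{k+1}}X_k^2\,dt$. By Lemma \ref{lem:small}, for every $R>0$,
\[
\bP\big(Y_k>R^2(k+1)^{2/\alpha_0}\xi(t_{k+1})^2\text{ for some }k\big)\le CR^{-2\alpha_0}\sum_{k\ge0}(k+1)^{-2}.
\]
So almost surely there is a finite $R$ such that $Y_k\le L_k^2\xi(t_{k+1})^2$ for all $k$, with $L_k=R(k+1)^{1/\alpha_0}$.

Suppose that $y(T)=0$ on such a path. By \eqref{formula},
\[
\xi(t)=-\int_t^T\frac{M(t)}{M(s)}v(s)\,ds .
\]
Take $Q>C_0(1+T)\|u\|_{L^p(0,T;U)}\max_{[0,T]}M/\min_{[0,T]}M$, and define $\e_k$ as before. Then Lemma \ref{lem:iterate} applies on this path with $a_k=|\xi(t_k)|$ and $g_k=|X_k|$, and \eqref{product} holds again. Since $\sum_k\theta^{-k}\log L_k<\infty$ and $\Sigma_h=\infty$, it follows that $\xi(0)=0$. This contradiction proves (ii).
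\end{proof}

It remains to treat delays. The next lemma shows that a decay rate of order $\mu$ is compatible with a delay of order $\mu^{-1}\log\mu$.

\begin{lemma}\label{lem:predict}
Suppose that {\bf(H)} holds and $E=(0,T)$. Let $[a,b]\subset[0,T]$ and $\mu>2\tau$, and assume that
\[
\delta:=\mu^{-1}\log\frac{\mu}{2\tau}\le\frac{b-a}2 .
\]
For every $y(a)\in L^2_{\cF_a}(\Omega;H)$ there is a control on $[a,b]$ that vanishes on $[a,a+\delta)$, is continuous and adapted to $\{\cF_{t-\delta}\}$ afterwards, and satisfies
\[
\|u(t)\|_2\le C\mu e^{N\mu^\gamma}\|y(a)\|_2,\qquad
\|y(b)\|_2\le Ce^{N\mu^\gamma-\mu(b-a)/4}\|y(a)\|_2 .
\]
Here $C=C(T,N,\tau,\|B\|)$.
\end{lemma}

\begin{proof}
Write $w=\cE_\mu y$. We take $u=-\mu R_\mu\hat w$, where $\hat w=0$ on $[a,a+\delta)$ and
\[
\hat w(t)=S(\delta)w(t-\delta)-\mu\int_{t-\delta}^tS(t-s)\hat w(s)\,ds,\qquad t\ge a+\delta .
\]
This linear Volterra equation and \eqref{forward} are solved in turn on successive intervals of length $\delta$. The resulting $\hat w(t)$ is square integrable and $\cF_{t-\delta}$-measurable. By \eqref{R},
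\[
dw=(Aw-\mu\hat w)\,dt+Fw\,dW .
\]
Hence, for $t\ge a+\delta$, we have $w(t)-\hat w(t)=\int_{t-\delta}^tS(t-s)Fw\,dW$, and this is orthogonal to $\hat w(t)$ in $L^2(\Omega;H)$. With $f=\|w\|_2^2$, we get
\[
f(t)\ge\|\hat w(t)\|_2^2=\E\langle w(t),\hat w(t)\rangle\ge f(t)-\tau\int_{t-\delta}^tf\,ds .
\]
It\^o's formula then gives
\[
f'(t)\le-(2\mu-\tau)f(t)+2\mu\tau\int_{t-\delta}^tf\,ds\qquad\text{for a.e. }t\in(a+\delta,b).
\]
The function $\bar f(t)=e^{\tau T}\|y(a)\|_2^2e^{-\mu(t-a-\delta)}$ satisfies the reverse inequality, because $2\tau e^{\mu\delta}=\mu$. Moreover $f\le\bar f$ on $[a,a+\delta]$. Gronwall's inequality for $(f-\bar f)^+$ shows that $f\le\bar f$ on $[a,b]$. This bounds $\cE_\mu y(b)$, and it gives
\[
\|u(t)\|_2\le C\mu e^{N\mu^\gamma}e^{-\mu(t-a-\delta)/2}\|y(a)\|_2,\qquad t\ge a+\delta .
\]
Finally, by \eqref{formula},
\begin{align*}
\|\cE_\mu^\perp y(b)\|_2&\le Ce^{-\mu(b-a)}\|y(a)\|_2+C\int_{a+\delta}^be^{-\mu(b-t)}\|u(t)\|_2\,dt\\
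&\le Ce^{N\mu^\gamma-\mu(b-a-\delta)/2}\|y(a)\|_2 .
\end{align*}
Since $\delta\le(b-a)/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}]
(i) Put
\[
\Gamma=4\big((1+2^\beta)N+1\big),\qquad\kappa_1=(2\Gamma)^{-1-\beta},
\]
and let $T_k=T-2^{-k}$ and $\mu_k=(2^{k+1}\Gamma)^{1+\beta}$. Since $\gamma(1+\beta)=\beta$,
\[
\mu_k(T_{k+1}-T_k)=\Gamma\mu_k^\gamma,\qquad\mu_{k+1}^\gamma=2^\beta\mu_k^\gamma,\qquad\kappa_1\psi(T_k)=\mu_k^{-1}k\log2 .
\]
The function $\psi$ decreases near $T$, and $\log\mu_k=(1+\beta)k\log2+O(1)$. So for all $k\ge k_0$, with $k_0$ large, and all $t\in[T_k,T_{k+1})$,
\[
t-r(t)\le\mu_k^{-1}\log\frac{\mu_k}{2\tau}\le\frac{T_{k+1}-T_k}2 .
\]
We use no control before $T_{k_0}$, and we apply Lemma \ref{lem:predict} with $\mu=\mu_k$ on each $[T_k,T_{k+1})$, $k\ge k_0$. The resulting control is admissible. After increasing $k_0$ if necessary,
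\[
\|y(T_{k+1})\|_2\le Ce^{-\mu_k^\gamma-N\mu_{k+1}^\gamma}\|y(T_k)\|_2\le\mu_{k+1}^{-1}e^{-N\mu_{k+1}^\gamma}\|y(T_k)\|_2 .
\]
Thus $\|y(T_k)\|_2$ decreases to zero, and $\|u(t)\|_2\le C\|y(T_k)\|_2$ on $[T_{k+1},T_{k+2})$. It follows that $\|u\|_{\infty,2}\le C'\|y_0\|$ with $C'$ independent of $y_0$, and that $y(T)=0$ a.s.

(ii) Put $\kappa_2=2(2+\beta)/(c_0\beta)$. Suppose that $u$ steers some $y_0\ne0$ to zero. Choose a unit vector $\phi\in V$ with $\xi(0)\ne0$, and let $f(t)=\|\xi(t)\|_2^2$. This function is continuous. Since $\xi(r(t))+\int_{r(t)}^tv\,ds$ is $\cF_{r(t)}$-measurable, It\^o's isometry gives
\begin{equation}\label{floor}
f(t)\ge\tau_0\int_{r(t)}^tf(s)\,ds .
\end{equation}
As $f(0)>0$ and $r(t)<t$, the function $f$ has no first zero in $(0,T)$. So $f>0$ on $[0,T)$.

Let $g(t)=\exp(-c_0(T-t)^{-\beta})$. By \eqref{tail} and {\bf(D)}, $f\le Cg^2$, so $f/g\to0$ as $t\to T$. Hence there are times $t$ arbitrarily close to $T$ at which $f/g$ attains its minimum over $[0,t]$. At such times \eqref{floor} implies
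\begin{equation}\label{contra}
\frac{\tau_0}{g(t)}\int_{r(t)}^tg(s)\,ds\le1 .
\end{equation}
On the other hand, let $h=T-t$ and $\delta=\kappa_2\psi(t)/2$, so that $\delta=o(h)$ and $r(t)\le t-2\delta$. Since $g$ decreases, the left side of \eqref{contra} is at least
\[
\tau_0\delta\,\frac{g(t-\delta)}{g(t)}=\tau_0\delta\exp\big((1+o(1))c_0\beta\delta h^{-1-\beta}\big)=h^{-1+o(1)} .
\]
This tends to infinity, contradicting \eqref{contra}.
\end{proof}

\section{Applications}

In this section $D$ is a bounded connected open set, $H=U=L^2(D)$, $E=(0,T)$ and $B=\chi_G$. We make the following standing assumptions:
\begin{itemize}
\item $G\subset D$ is measurable, has positive measure and is not dense in $D$;
\item $F$ is progressively measurable, and $0<\tau_0\le F^2\le\tau$.
\end{itemize}
The non-density of $G$ and the lower bound on $F^2$ are needed only for the negative statements.

We fix a ball $O\subset D$ with $\rho=\operatorname{dist}(O,G)>0$, and we take $V=L^2(O)$ in {\bf(D)}. In each example {\bf(H)} holds for all sets of positive measure, so the density requirement in {\bf(D)} follows from the next lemma.

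\begin{lemma}\label{lem:dense}
If {\bf(H)} holds for $B=\chi_O$, then $S(T)L^2(O)$ is dense in $L^2(D)$.
\end{lemma}

\begin{proof}
If $f$ is orthogonal to this space, then $g=S(T)f$ vanishes on $O$. Hence
\[
\|\cE_\lambda g\|\le Ne^{N\lambda^\gamma}\|\cE_\lambda^\perp g\|\le Ne^{N\lambda^\gamma-\lambda T}\|f\|\to0\qquad\text{as }\lambda\to\infty .
\]
So $g=0$, and therefore $f=0$.
\end{proof}

\subsection{Stochastic degenerate equation}

Let $D=(0,1)$, $\alpha\in(0,2)$ and $Av=(x^\alpha v_x)_x$. We consider
\begin{equation}\label{deg}
\begin{cases}
dy=(x^\alpha y_x)_x\,dt+\chi_Gu\,dt+F(t)y\,dW(t)&\text{in }(0,1)\times(0,T),\\
y(0,t)=y(1,t)=0&\text{if }0<\alpha<1,\\
(x^\alpha y_x)(0,t)=y(1,t)=0&\text{if }1\le\alpha<2 .
\end{cases}
\end{equation}

\begin{theorem}\label{thm:deg}
Under the standing assumptions, the following statements hold for \eqref{deg}.
\begin{enumerate}
\item[(i)] The equation is null controllable under a lacunary sampling sequence if and only if $\sum_k\theta^{-k}(T-t_k)^{-1}<\infty$. For $t_k=T(1-q^k)$, this means that $q>2/(2+p')$.
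\item[(ii)] There are $\kappa_1,\kappa_2>0$, independent of $F$ and $p$, such that both parts of Theorem \ref{thm:delay} hold with $\psi(t)=(T-t)^2\log\frac1{T-t}$.
\end{enumerate}
\end{theorem}

To match the lower bounds we need {\bf(H)} with the exponent $1/2$, rather than the larger exponents of \cite{BP}. For open sets this is the result of \cite{BPS}. We include a short proof for measurable sets. It uses the propagation of smallness of \cite{Vessella} (see also \cite[Theorem 4]{AEWZ}) in the following form. If $G'\subset(0,1)$ has positive measure, then there are $C>0$ and $\omega\in(0,1)$ such that every entire function $P$ satisfies
\begin{equation}\label{smallness}
\sup_{(0,1)}|P|\le C\Big(\sup_{s\in\mathbb C,\,|s|\le4}|P(s)|\Big)^{1-\omega}\|P\|_{L^1(G')}^{\omega}.
\end{equation}

\begin{lemma}\label{lem:degH}
For the degenerate operator and any $G\subset(0,1)$ of positive measure, {\bf(H)} holds with $\gamma=1/2$.
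\end{lemma}

\begin{proof}
Let $\varkappa=1-\alpha/2$ and $\nu=|1-\alpha|/(2-\alpha)$, and let $\zeta_j$ be the positive zeros of the Bessel function $J_\nu$. By \cite{Gueye,CMV},
\[
\lambda_j=\varkappa^2\zeta_j^2,\qquad e_j(x)=\frac{\sqrt{2\varkappa}}{|J_\nu'(\zeta_j)|}\,x^{(1-\alpha)/2}J_\nu(\zeta_jx^\varkappa).
\]
Recall that $\zeta_j\sim\pi j$, that $|J_\nu'(\zeta_j)|\ge c\zeta_j^{-1/2}$, and that $s^{-\nu}J_\nu(s)$ is entire and bounded by $Ce^{|s|}$. Hence every $f\in\cE_\lambda H$ has the form $f(x)=x^{(1-\alpha)^+}P(x^\varkappa)$, where $P$ is entire and
\[
\sup_{|s|\le4}|P(s)|\le Ce^{C\sqrt\lambda}\|f\| .
\]
Choose $\e>0$ with $|G\cap(\e,1)|>0$, and let $G'=\{x^\varkappa:x\in G\cap(\e,1)\}$. Then $\|P\|_{L^1(G')}\le C\|\chi_Gf\|$, and \eqref{smallness} gives
\[
\|f\|\le\sup_{(0,1)}|P|\le Ce^{C\sqrt\lambda}\|f\|^{1-\omega}\|\chi_Gf\|^\omega .
\]
This implies the claim.
\end{proof}

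\begin{proof}[Proof of Theorem \ref{thm:deg}]
We verify {\bf(D)} with $\beta=1$ by the usual Davies--Gaffney argument. Let $\phi\in L^2(O)$, $w(t)=S(t)\phi$, $m(x)=\operatorname{dist}(x,O)$ and $s>0$. Multiplication by the Lipschitz function $e^{2sm}$ preserves the form domain of $A$. Since $x^\alpha\le1$ and $|m_x|\le1$,
\[
\frac d{dt}\int_De^{2sm}w^2dx=-2\int_Dx^\alpha e^{2sm}(w_x^2+2sm_xww_x)\,dx\le2s^2\int_De^{2sm}w^2dx .
\]
Thus $\|\chi_Gw(h)\|\le e^{-s\rho+s^2h}\|\phi\|$, and the choice $s=\rho/(2h)$ gives
\begin{equation}\label{gaffney}
\|\chi_GS(h)\phi\|\le e^{-\rho^2/(4h)}\|\phi\| .
\end{equation}
By Lemmas \ref{lem:dense} and \ref{lem:degH}, both {\bf(H)} and {\bf(D)} hold with $\gamma=1/2$. The theorem now follows from Corollary \ref{cor:iff} and Theorem \ref{thm:delay}.
\end{proof}

\subsection{Stochastic fourth order parabolic equation}

Let $D$ have a boundary of class $C^2$, in any dimension. Let $\Delta_D$ be the Dirichlet Laplacian, and let $A=-(\Delta_D)^2$. We consider
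\begin{equation}\label{fourth}
\begin{cases}
dy=-\Delta^2y\,dt+\chi_Gu\,dt+F(t)y\,dW(t)&\text{in }D\times(0,T),\\
y=\Delta y=0&\text{on }\partial D\times(0,T).
\end{cases}
\end{equation}

\begin{theorem}\label{thm:fourth}
Under the standing assumptions, the following statements hold for \eqref{fourth}.
\begin{enumerate}
\item[(i)] The equation is null controllable under a lacunary sampling sequence if and only if $\sum_k\theta^{-k}(T-t_k)^{-1/3}<\infty$. For $t_k=T(1-q^k)$, this means that $q>(2/(2+p'))^3$.
\item[(ii)] There are $\kappa_1,\kappa_2>0$, independent of $F$ and $p$, such that both parts of Theorem \ref{thm:delay} hold with $\psi(t)=(T-t)^{4/3}\log\frac1{T-t}$.
\end{enumerate}
\end{theorem}

We recall the following spectral inequality. It is \cite[Theorem 5]{AEWZ}, applied to the part of $G$ in a suitable small ball.

\begin{lemma}\label{lem:AEWZ}
For $A=\Delta_D$ on a bounded connected $C^2$ domain and any $G\subset D$ of positive measure, {\bf(H)} holds with $\gamma=1/2$.
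\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:fourth}]
The operators $-A$ and $-\Delta_D$ have the same eigenfunctions, and the eigenvalues of the first are the squares of those of the second. So Lemma \ref{lem:AEWZ} gives {\bf(H)} with $\gamma=1/4$, and $\beta=1/3$.

To verify {\bf(D)}, let $\Phi(s)=\frac1{2\pi}\int_\R e^{-x^4+isx}dx$. This function is even. For $s>0$, moving the line of integration to $\operatorname{Im}x=\e s^{1/3}$, with a small fixed $\e>0$, gives $|\Phi(s)|\le Ce^{-cs^{4/3}}$. By Fourier inversion and the spectral theorem,
\[
S(h)\phi=\int_\R\Phi(s)\cos\big(sh^{1/4}\sqrt{-\Delta_D}\big)\phi\,ds .
\]
If $\phi\in L^2(O)$, finite speed of propagation for the wave equation shows that the integrand vanishes on $G$ when $|s|h^{1/4}<\rho$. Hence
\[
\|\chi_GS(h)\phi\|\le\|\phi\|\int_{|s|\ge\rho h^{-1/4}}|\Phi(s)|\,ds\le C_0e^{-c_0h^{-1/3}}\|\phi\| .
\]
Together with Lemma \ref{lem:dense}, this proves {\bf(D)}. We conclude by Corollary \ref{cor:iff} and Theorem \ref{thm:delay}.
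\end{proof}

\subsection{Stochastic heat equation}

Let $D$ be as in the previous subsection, and let $A=\Delta_D$. We consider
\begin{equation}\label{heat}
\begin{cases}
dy=\Delta y\,dt+\chi_Gu\,dt+F(t)y\,dW(t)&\text{in }D\times(0,T),\\
y=0&\text{on }\partial D\times(0,T).
\end{cases}
\end{equation}

\begin{theorem}\label{thm:heat}
Under the standing assumptions, statements {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:deg} hold for \eqref{heat}. In particular, let $t_k=T(1-q^k)$ with $0<q<1$. There is a constant $C$ such that all solutions of \eqref{backward} satisfy
\[
\|z(0)\|_{L^2(D)}\le C\sum_{k\ge0}\int_{t_k}^{t_{k+1}}\Big(\E\big\|\E[z(t)\,|\,\cF_{t_k}]\big\|_{L^2(G)}^2\Big)^{1/2}dt
\]
if and only if $q>2/3$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:AEWZ} gives {\bf(H)} with $\gamma=1/2$. The proof of \eqref{gaffney} applies with $x^\alpha$ replaced by $1$ and derivatives replaced by gradients. With Lemma \ref{lem:dense}, this gives {\bf(D)}. Now apply Corollary \ref{cor:iff} and Theorem \ref{thm:delay}. The last assertion is the case $p=\infty$.
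\end{proof}

Finally, we replace $B=\chi_G$ by finitely many actuators, for which {\bf(H)} fails.

\begin{proposition}\label{prop:finite}
Keep the standing assumptions on $G$ and $F$, and let $A=\Delta_D$. Let $U=\R^l$ and $Bu=\sum_{i=1}^lu_ib_i$, where $b_1,\dots,b_l\in L^2(D)$ vanish outside $G$. Then $K_p(r)=\infty$ for the sampling sequence $t_k=T(1-q^k)$, for every $q\in(0,1)$ and every $p\in(1,\infty]$.
\end{proposition}

\begin{proof}
Suppose that $K_p(r)<\infty$. Fix an integer $m\ge1$ such that $\vartheta=1+1/(2m)$ satisfies $q\vartheta<1$. Let $n\ge1$. The constants below do not depend on $n$.

Consider the span of the first $lmn+1$ Dirichlet eigenfunctions of the ball $O$, extended by zero. By counting dimensions, it contains a unit vector $\phi$ such that $b(t)=B^*S(T-t)\phi$ and its first $m-1$ derivatives vanish at $t_0,\dots,t_{n-1}$. We have $\phi\in H_0^1(D)$, and $\|\nabla\phi\|^2\le Cn^2$ by Weyl's law. Jensen's inequality gives
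\begin{equation}\label{jensen}
\|S(T)\phi\|\ge e^{-T\|\nabla\phi\|^2}\ge e^{-Cn^2}.
\end{equation}
By the spectral theorem, $\|b(t)\|\le C$ and $\|b^{(m)}(t)\|\le C(T-t)^{-m}$. We use Taylor's formula when $t-t_k\le h_k/2$, and the first bound otherwise, to obtain
\[
\|b(t)\|\le Ch_k^{-m}(t-t_k)^m,\qquad t_k\le t\le T,\quad k<n .
\]

Let $y_0=S(T)\phi/\|S(T)\phi\|$, and let $u$ be an admissible null control with $\|u\|_{1,2}\le C$. Define $\xi$ by \eqref{xi}, and put $a_k=\|\xi(t_k)\|_2$. By the last bound, \eqref{tail} and \eqref{variance}, Lemma \ref{lem:iterate} applies with $\nu=m$, $\e_k=Cq^{-mk}$, $g_k=\|X_k\|_2$ and $L_k^2=1+\tau_0^{-1}$. Since $B^*=B^*\chi_G$, estimates \eqref{tail} and \eqref{gaffney} give $a_n\le C\exp(-cq^{-n})$. As $\sum_kk\vartheta^{-k}<\infty$, we conclude that
\[
\|S(T)\phi\|=a_0\le Ca_n^{\vartheta^{-n}}\le C\exp\big(-c(q\vartheta)^{-n}\big).
\]
For large $n$ this contradicts \eqref{jensen}.
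\end{proof}

\begin{remark}
Take $D=(0,1)$, $l=1$ and $b_1(x)=(\frac12-x)^+$. Then
\[
\int_0^1b_1(x)\sin(j\pi x)\,dx\ge\Big(\frac12-\frac1\pi\Big)\frac1{j\pi},\qquad j\ge1 .
\]
The moment method of \cite{FR} therefore gives, for each $y_0$, a null control $\tilde u\in L^2(0,T)$ for the deterministic heat equation, with $\|\tilde u\|_{L^2(0,T)}\le C\|y_0\|$. By \eqref{formula}, $M\tilde u$ is a null control for \eqref{forward}, so $K_2(r)<\infty$ for $r(t)=t$. Proposition \ref{prop:finite} thus shows that, in Theorem \ref{thm:suff}, condition {\bf(H)} cannot be replaced by observability under complete information.
\end{remark}

\end{document}
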